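\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}

\title{Nonnegative Orthogonal Feature Selection via a Feasible Proximal Multiplier Method: Linear Convergence to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unsupervised feature selection model of Li, Sun and Zhang couples spectral clustering with $l_{2,1}$ regression under nonnegative orthogonal constraints. Their main theorem asserts that the limit points of an augmented Lagrangian method are Karush--Kuhn--Tucker (KKT) points. We show that the model may have no KKT point, and we give a corrected and stronger convergence theory for a feasible method with closed-form steps. For every data set, the whole sequence converges almost surely to a Bouligand stationary point. For almost every data matrix, the limit is a KKT point unless two columns of its regression matrix vanish. If moreover that matrix has full column rank, the limit is a strict local minimizer, the rate is linear, and the clusters and the active features are found in finitely many iterations. The rank condition is automatic when the samples are linearly independent and the sparsity weight is below an explicit threshold. The model is not perturbed, and strict complementarity and second-order regularity are proved rather than assumed.
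\end{abstract}

\section{Introduction}
Feature selection reduces the dimension of a data set by keeping a few of its original coordinates. When labels are missing, one can learn pseudo labels by spectral clustering and regress them on the features with a row-sparse penalty, as in NDFS \cite{ndfs}. Li, Sun and Zhang \cite{lsz} proposed a robust model of this type, whose pseudo label matrix is nonnegative and orthogonal. They solve it by an inexact augmented Lagrangian method. Their main theorem \cite[Theorem 7]{lsz} states that the iterates have limit points and that each of them is a KKT point.\footnote{All statements about \cite{lsz} refer to the arXiv version of March 2024. We have not compared it with the full text of the journal version.}

That theorem does not say whether the iterates converge, how fast they do so, or whether the limit minimizes anything. It also needs repair. Its proof uses the boundedness of the subgradients of a convex function on bounded sets, but the function in question contains the indicator of a box. In Section~\ref{sec:ex} we give an instance with no KKT point. Thus no algorithm can satisfy the assertion for all data.

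For smooth objectives, nonnegative orthogonal constraints have been treated by exact penalties \cite{jmwc,qpx}. The closest work is the support-set algorithm of Wang, Liu and Chen \cite{wlc}. It is feasible and has complexity $O(\epsilon^{-2})$, and for smooth semi-algebraic objectives its whole sequence converges to a first-order stationary point. For nonsmooth objectives on the Stiefel manifold, Yuan \cite{yuan} obtains block stationary points, and Zhu et al.\ \cite{zdls} obtain sequential convergence to approximate KKT points. Chen and Huang \cite{ch} prove identification and a fast local rate, assuming regularity and second-order sufficiency. Conditions of this kind hold for semi-algebraic problems after a generic linear perturbation \cite{dil}, and then suitable proximal methods avoid saddles \cite{dd}. These results give no information about the unperturbed model. Its data enter through a bilinear term and through the graph, and do not supply arbitrary linear perturbations.

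We therefore study the dependence of the model on its own data. Our contributions are the following.
\begin{itemize}
\item We give a feasible method with a fixed proximal parameter and no matrix factorization. For all data, its whole sequence converges almost surely to a Bouligand stationary (B-stationary) point. We also give an explicit condition under which such points are KKT points.
\item For almost every data matrix, we prove that all stationary points with a regression matrix of full column rank are nondegenerate. This remains true when the Laplacian is built from the same data. It is the main technical result.
\item In that case the method converges linearly to a strict local minimizer and identifies its support. Accuracy $\epsilon$ costs $O(\log^2(1/\epsilon))$ closed-form steps, counting all inner iterations.
\end{itemize}
Several tools are borrowed. Closed-form minimization on a fixed support is from \cite{wlc}, random selection of pieces follows \cite{pra}, and the inner solver is dual gradient ascent as in \cite{tseng}. The finite length argument follows \cite{abs}, and the use of noise against unstable points goes back to \cite{pem}. Genericity with respect to a sensing matrix was studied for sparse recovery in \cite{ls}.

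Section 2 collects preliminaries, and Section 3 describes the stationary points of the model. Section 4 presents the method, and Section 5 proves the main theorem. The last two sections contain counterexamples and concluding remarks.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. The $i$th row and $j$th column of a matrix $Y$ are $Y_i$ and $Y_{:j}$, and $\supp Y$ is the set of positions of its nonzero entries. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|Y\|_{2,1}=\sum_i\|Y_i\|$. The indicator function and the normal cone of a set $K$ are $\delta_K$ and $N_K$. The regular and limiting subdifferentials are $\hat\partial$ and $\partial$ \cite{rw}. A matrix is in \emph{general position} if all its square submatrices are nonsingular. Almost every matrix has this property.

We use the Tarski--Seidenberg theorem and three facts about semi-algebraic sets \cite{bcr}. Semi-algebraic maps do not increase dimension. If such a map has an image of dimension at most $a$ and fibres of dimension at most $b$, its domain has dimension at most $a+b$. A semi-algebraic null set lies in the zero set of a nonzero polynomial.

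The next lemma is \cite[Theorem 3.1]{bdl}, made uniform by a finite covering.

\begin{lemma}\label{lem:kl}
Let $f$ be semi-algebraic and continuous on its closed domain. For every bounded set $B$ and $v\in\R$ there are $C,\eta>0$ and $\theta\in[\frac12,1)$ such that $|f(x)-v|^\theta\le C\dist(0,\partial f(x))$ whenever $x\in B$ and $|f(x)-v|\le\eta$.
\end{lemma}

\section{The Feature Selection Model and Its Stationary Points}
Let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\R^{d\times n}$, $2\le c\le n$ and $\alpha,\beta,\gamma>0$. For $T=(W,Y)\in\R^{d\times c}\times\R^{n\times c}$ put $U=Y-X^\top W$ and $h(W)=\beta\|W\|_{2,1}+\gamma\|W\|^2$. The model of \cite{lsz} is
\begin{equation}\label{model}
\min\ \Phi(T):=\Tr(Y^\top LY)+\alpha\|U\|_{2,1}+h(W)\quad\text{s.t.}\quad Y\in\mathbb S:=\{Y: Y^\top Y=I_c,\ Y\ge0\}.
\end{equation}
We allow any symmetric $L$ with $0\preceq L\preceq2I$. The choice in \cite{lsz} is a \emph{Gaussian Laplacian of $X$}, that is, $L=I-D^{-1/2}SD^{-1/2}$. Here $S_{ii'}=\exp(-\|\mathbf x_i-\mathbf x_{i'}\|^2/(2\sigma^2))$ on the edges of a simple graph without isolated vertices, $S_{ii'}=0$ otherwise, and $D$ is the diagonal matrix of row sums of $S$. The graph may depend on $X$, as the nearest-neighbor graph does.

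The function $\Phi$ is convex. It is strongly convex in $W$, so $\Phi(\cdot,Y)$ has a unique minimizer, which depends continuously on $Y$. A row of $Y\in\mathbb S$ has at most one nonzero entry. Hence $\mathbb S$ is the union, over all \emph{labelings} $\pi:[n]\to[c]$, of the sets
\[
K_\pi=\{Y\in\mathbb S: Y_{ij}=0\text{ for }j\ne\pi(i)\}.
\]
Put $\Phi_\pi(T)=\Phi(T)+\delta_{K_\pi}(Y)$ and $\Omega=\{\Lambda\in\R^{n\times c}:\|\Lambda_i\|\le\alpha\text{ for all }i\}$. Define $\cW$ row by row by $\cW(Z)_l=\frac1{2\gamma}(1-\beta/\|Z_l\|)_+Z_l$. Then $Z\in\partial h(W)$ if and only if $W=\cW(Z)$.

\begin{definition}
A \emph{multiplier} at a feasible point $T$ is a pair $(\Lambda,\mu)\in\Omega\times\R^c$ such that
\begin{gather}
\langle\Lambda,U\rangle=\alpha\|U\|_{2,1},\qquad W=\cW(X\Lambda),\label{m12}\\
G:=2LY+\Lambda-Y\diag(\mu)=0\quad\text{on }\supp Y.\label{m3}
\end{gather}
The point $T$ is a \emph{KKT point} if some multiplier satisfies $G_i\ge0$ for every zero row $i$ of $Y$. It is \emph{B-stationary} if $\Phi(T')\ge\Phi(T)-o(\|T'-T\|)$ for feasible $T'\to T$.
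\end{definition}

Local minimizers are B-stationary, and B-stationary points are limiting-critical. The first equation in \eqref{m12} means that $U_i=u_i\Lambda_i$, where $u_i\ge0$, and $u_i=0$ if $\|\Lambda_i\|<\alpha$. The subgradients of $\Phi$ with zero $W$-component are exactly the pairs $(0,2LY+\Lambda)$ with $\Lambda\in\Omega$ satisfying \eqref{m12}.

Our KKT points are those of \cite{lsz}. Indeed, eliminating the auxiliary variables from the system there leaves \eqref{m12} and
\[
0\in2LY+\Lambda+Y\Gamma+N_{[0,1]^{n\times c}}(Y),\qquad\Gamma=\Gamma^\top.
\]
On $\supp Y$ this is \eqref{m3}: an entry equal to $1$ is alone in its column, so its bound multiplier is absorbed in $\mu$. On zero rows it reads $G_i\ge0$. At the other entries it holds once the off-diagonal entries of $\Gamma$ are large.

For smooth objectives, KKT points and B-stationary points coincide \cite{jmwc,wlc}. Here different labelings may need different multipliers. The next lemma limits this effect.

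\begin{lemma}\label{lem:kkt}
Let $X$ be in general position and let $T$ be feasible.
\begin{itemize}
\item[(a)] Suppose that $H_i=0$ whenever $U_i\ne0$, that $(XH)_l=0$ whenever $W_l\ne0$, and that $H=Y\diag(\nu)$ on $\supp Y$. Then $\nu=0$, and $H_{:j}=0$ whenever $W_{:j}\ne0$.
\item[(b)] If $T$ is B-stationary and $W$ has at most one zero column, then $T$ is a KKT point. If $W$ has no zero column, its multiplier is unique.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $Y^\top H=U^\top H+W^\top XH=0$, so $\nu_j=(Y^\top H)_{jj}=0$. Thus $H_{:j}$ is supported on $J=\{i:U_i=0,\ Y_{ij}=0\}$. With $A=\{l:W_l\ne0\}$ we get $X_{A,J}H_{J,j}=0$ and $X_{A,J}^\top W_{A,j}=0$. The matrix $X_{A,J}$ has full rank, so it cannot have both a left and a right nonzero null vector.

(b) Let $\pi$ keep the labels of the nonzero rows of $Y$ and give label $j$ to all zero rows. The sum rule gives $0\in\hat\partial\Phi_\pi(T)\subset\partial\Phi(T)+\{0\}\times N_{K_\pi}(Y)$. The set $K_\pi$ is a product of nonnegative parts of spheres, whose active constraint gradients are independent. So there is a multiplier with $G_{ij}\ge0$ for all zero rows $i$.

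The difference of two multipliers satisfies the hypotheses of (a). Hence $\mu$ is unique, and so are $\Lambda_{:j}$ and $G_{:j}$ when $W_{:j}\ne0$. The multiplier obtained by taking for $j$ the zero column of $W$, or any column if there is none, therefore satisfies all the sign conditions.
\end{proof}

The number $\varsigma(X)=\min\{\|X\mathbf a\|_\infty:\|\mathbf a\|_\infty=1\}$ is positive exactly when the samples are linearly independent.

\begin{lemma}\label{lem:rank}
If $\beta\sqrt{nc}<\alpha\varsigma(X)$, $Y\in\mathbb S$, and $W$ minimizes $\Phi(\cdot,Y)$, then $\rank W=c$.
\end{lemma}
\begin{proof}
Take $\Lambda\in\Omega$ satisfying \eqref{m12}. Comparison with $W=0$ gives $\alpha\sum_iu_i=\|U\|_{2,1}\le\|Y\|_{2,1}\le\sqrt{nc}$. Suppose that $W\mathbf v=0$ with $\|\mathbf v\|=1$, and put $\mathbf a=\Lambda\mathbf v$. Each row of $X\Lambda$ is a multiple of a row of $W$ or has norm at most $\beta$. Hence $\|X\mathbf a\|_\infty\le\beta$, and
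\[
1=\|Y\mathbf v\|=\|U\mathbf v\|\le\sum_iu_i|a_i|\le\frac{\beta\sqrt{nc}}{\alpha\varsigma(X)}<1,
\]
a contradiction.
\end{proof}

\section{Algorithm Description of the Proximal Multiplier Method}
Fix $\rho\ge15+3\alpha\sqrt n$ and put $P=\rho I-2L$, so that $11I\preceq P\preceq\rho I$. Call $(V,N,\pi)$ \emph{admissible} if $V\in\mathbb S$, $N\in\R^{n\times c}$, $\|N\|\le1$, and $\sum_i\sum_{j\ne\pi(i)}V_{ij}^2\le\frac14$. The associated subproblem is
\begin{equation}\label{sub}
\min\ M(T):=\Phi(T)+\langle N,Y-V\rangle+\tfrac12\langle Y-V,P(Y-V)\rangle\quad\text{s.t.}\quad Y\in K_\pi.
\end{equation}
Algorithm 2 below produces feasible points of \eqref{sub}, together with a computable optimality gap.

\medskip\noindent\textbf{Algorithm 1} (proximal multiplier method for \eqref{model}).

\noindent\textbf{Input.} A feasible $T^0$ and $r_0=1$. For $k=0,1,\dots$ do the following.
\begin{description}
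\item[Step 1.] Choose $\pi^k$ with $Y^k\in K_{\pi^k}$. Draw $\Xi^k$ uniformly from the unit ball of $\R^{n\times c}$. Run Algorithm 2 on $(Y^k,r_k\Xi^k,\pi^k)$ until the gap is at most $r_k^3$. Call the output $\tilde T^k$.
\item[Step 2.] Draw $\tau_k\in[0,1/(2\sqrt n)]$ and a labeling $\omega^k$ uniformly. Set $\bar\pi^k(i)=\omega^k(i)$ if $\|Y_i^k\|\le\tau_k$, and $\bar\pi^k(i)=\pi^k(i)$ otherwise. Run $k+1$ iterations of Algorithm 2 on $(Y^k,0,\bar\pi^k)$. Call the output $\bar T^k$.
\item[Step 3.] If $\Phi(\bar T^k)\le\Phi(\tilde T^k)-\frac1{k+1}$, accept the trial point and set $T^{k+1}=\bar T^k$. Otherwise set $T^{k+1}=\tilde T^k$. In both cases set
\[
r_{k+1}=\min\{1,\max\{r_k/2,\|\tilde Y^k-Y^k\|\}\}.
\]
\end{description}
\noindent\textbf{Output.} The features, ranked by $\|W_l^k\|$.

\medskip
All draws are independent, and all free choices depend only on the past. Both triples used by the algorithm are admissible.

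\subsection{Multiplier Ascent for the Proximal Subproblem}
Let $\ell(T,\Lambda)$ be $M(T)$ with $\alpha\|U\|_{2,1}$ replaced by $\langle\Lambda,U\rangle$. Then $\ell\le M$ for $\Lambda\in\Omega$. Since $\|Y\|^2=c$ on $K_\pi$,
\[
\ell(T,\Lambda)=\text{const}-\langle PV-N-\Lambda,Y\rangle+h(W)-\langle X\Lambda,W\rangle.
\]
Let $B_{ij}=((PV-N-\Lambda)_{ij})_+$ if $j=\pi(i)$, and $B_{ij}=0$ otherwise. Define $T(\Lambda)$ by
\[
a_j(\Lambda)=\|B_{:j}\|,\qquad Y(\Lambda)_{:j}=B_{:j}/a_j(\Lambda),\qquad W(\Lambda)=\cW(X\Lambda).
\]
Put $U(\Lambda)=Y(\Lambda)-X^\top W(\Lambda)$, $g(\Lambda)=\ell(T(\Lambda),\Lambda)$, and
\[
\gap(\Lambda)=M(T(\Lambda))-g(\Lambda)=\alpha\|U(\Lambda)\|_{2,1}-\langle\Lambda,U(\Lambda)\rangle.
\]

\noindent\textbf{Algorithm 2} (multiplier ascent for \eqref{sub}). Let $\kappa=2/\rho+\|X\|^2/(2\gamma)$. From any $\Lambda^0\in\Omega$, iterate
\[
\Lambda^{t+1}=\Pi_\Omega\big(\Lambda^t+U(\Lambda^t)/\kappa\big),
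\]
where $\Pi_\Omega$ is the projection onto $\Omega$. Output $T(\Lambda^t)$ for the last $t$.

\medskip
Once $PV$ is known, one iteration costs $O(ndc)$ operations. For $Y=Y(\Lambda)$ we have $PV-N-\Lambda=Y\diag(a(\Lambda))$ on $\supp Y$. With $\mu_j=\rho-a_j(\Lambda)$ and $G$ as in \eqref{m3}, this reads
\begin{equation}\label{tilt}
G+\Delta=0\ \text{ on }\supp Y,\qquad\Delta:=P(Y-V)+N.
\end{equation}

\subsection{Convergence Analysis for Algorithm 2}
Although \eqref{sub} is nonconvex, it has no duality gap.

\begin{theorem}\label{thm:inner}
Let $(V,N,\pi)$ be admissible. For $\Lambda\in\Omega$ and all $T$ with $Y\in K_\pi$,
\begin{equation}\label{growth}
\ell(T,\Lambda)\ge g(\Lambda)+\tfrac\rho4\|Y-Y(\Lambda)\|^2+\gamma\|W-W(\Lambda)\|^2.
\end{equation}
If $\hat\Lambda$ maximizes $g$ on $\Omega$, then $\gap(\hat\Lambda)=0$ and $\hat T=T(\hat\Lambda)$ is the unique solution of \eqref{sub}. With a constant $C$ independent of $(V,N,\pi)$ and $\Lambda^0$,
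\begin{equation}\label{gap}
C^{-1}\|T(\Lambda)-\hat T\|^2\le M(T(\Lambda))-M(\hat T)\le\gap(\Lambda)\le C\sqrt{g(\hat\Lambda)-g(\Lambda)},
\end{equation}
and $\gap(\Lambda^t)\le C/\sqrt t$. In particular, Algorithm 1 is well defined.
\end{theorem}
\begin{proof}
Admissibility gives $a_j(\Lambda)\ge\frac{\sqrt3}2\rho-4-1-\alpha\sqrt n>\rho/2$. For $Y\in K_\pi$,
\[
\langle(PV-N-\Lambda)_{:j},Y_{:j}\rangle\le\langle B_{:j},Y_{:j}\rangle=a_j(\Lambda)\big(1-\tfrac12\|Y_{:j}-Y(\Lambda)_{:j}\|^2\big),
\]
with equality at $Y(\Lambda)$. Together with the strong convexity of $h$, this proves \eqref{growth}.

So $g$ is a minimum of affine functions with a unique minimizer. It is concave, and $\nabla g(\Lambda)=U(\Lambda)$. The map $Y(\cdot)$ is $2/\rho$-Lipschitz and $\cW$ is $1/(2\gamma)$-Lipschitz, so $\nabla g$ is $\kappa$-Lipschitz. Also
\[
\gap(\Lambda)=\max_{\Lambda'\in\Omega}\langle\nabla g(\Lambda),\Lambda'-\Lambda\rangle.
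\]
Hence $\gap(\hat\Lambda)=0$, that is, $M(\hat T)=g(\hat\Lambda)$. Now $M\ge\ell(\cdot,\hat\Lambda)$ and \eqref{growth} give the optimality of $\hat T$ and the first inequality in \eqref{gap}. The second follows from $g(\Lambda)\le M(\hat T)$.

Let $C_1$ be a uniform bound for the gap and for $\kappa\,\mathrm{diam}(\Omega)^2$. For $s\in[0,1]$ we have $g(\hat\Lambda)-g(\Lambda)\ge s\gap(\Lambda)-C_1s^2/2$. Taking $s=\gap(\Lambda)/C_1$ gives the third inequality. The last claim follows from the projected gradient estimate \cite[Theorem 3.1]{bt}
\begin{equation}\label{pg}
g(\hat\Lambda)-g(\Lambda^{t+m})\le\frac{\kappa}{2m}\|\Lambda^t-\hat\Lambda\|^2,\qquad m\ge1.\qedhere
\end{equation}
\end{proof}

\section{Convergence Analysis of the Proximal Multiplier Method}
In the main theorem, $L$ is either a fixed matrix or a Gaussian Laplacian of $X$ with fixed $\sigma$.

\begin{theorem}\label{main}
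Fix $\alpha,\beta,\gamma>0$. There is a Lebesgue null set $\mathcal N\subset\R^{d\times n}$ such that, for every $X$ and every feasible $T^0$, the following hold with probability one.
\begin{itemize}
\item[(i)] The iterates of Algorithm 1 are feasible, $\sum_k\|Y^{k+1}-Y^k\|<\infty$, and $T^k$ converges to a B-stationary point $T^*=(W^*,Y^*)$.
\item[(ii)] If $X$ is in general position and $W^*$ has at most one zero column, then $T^*$ is a KKT point.
\item[(iii)] If $X\notin\mathcal N$ and $\rank W^*=c$, then:
\begin{itemize}
\item[(a)] $T^*$ is a strict local minimizer and a KKT point with a unique multiplier;
\item[(b)] for all large $k$, $\supp Y^k=\supp Y^*$, and $W^k$ has the same zero rows as $W^*$;
\item[(c)] $\|T^k-T^*\|\le Cq^k$ for some $C>0$ and $q\in(0,1)$;
\item[(d)] $\|T^k-T^*\|\le\epsilon$ is reached after $O(\log^2(1/\epsilon))$ iterations of Algorithm 2 in total.
\end{itemize}
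\end{itemize}
If $\beta\sqrt{nc}<\alpha\varsigma(X)$, then $\rank W^*=c$ always holds.
\end{theorem}

The constants may depend on the data and on the run. The proof needs two lemmas. The first shows that stationary points of full rank are generically nondegenerate, and the second describes the model near such a point.

\subsection{Nondegeneracy for Almost Every Data Matrix}
The \emph{pattern} of a feasible point with a multiplier consists of the sets
\[
\cC_j=\{i:Y_{ij}>0\},\qquad\cI=\{i:\|\Lambda_i\|<\alpha\},\qquad\cA=\{l:W_l\ne0\}.
\]
Fix a pattern and put $\Sigma=\{(i,j):i\in\cC_j\}$. We identify a vector $y\in\R^\Sigma$ with the matrix $Y$ supported on $\Sigma$ that has entries $Y_{ij}=y_i$. Let $\mathcal M$ be the manifold of tuples $\xi=(y,\mu,\Lambda,u,Z)$ such that:
\begin{itemize}
\item each $(y_i)_{i\in\cC_j}$ is a positive unit vector, and $\mu\in\R^c$;
\item $\|\Lambda_i\|<\alpha$ and $u_i=0$ for $i\in\cI$, while $\|\Lambda_i\|=\alpha$ and $u_i\in\R$ for $i\notin\cI$;
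\item $Z\in\R^{d\times c}$, and $\|Z_l\|>\beta$ for $l\in\cA$.
\end{itemize}
On $\mathcal M$ set $W_l=\cW(Z)_l$ for $l\in\cA$ and $W_l=0$ otherwise. Define the smooth semi-algebraic map
\[
\cF(\xi,X)=\big(G|_\Sigma,\ \ Y-\diag(u)\Lambda-X^\top W,\ \ Z-X\Lambda\big).
\]
It has $|\Sigma|+nc+dc=\dim\mathcal M$ components. A point with a multiplier of this pattern gives a zero of $\cF$. We call that multiplier \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] $u_i>0$ for $i\notin\cI$, $\|Z_l\|<\beta$ for $l\notin\cA$, and $G_{ij}\ne0$ for all $j$ and all zero rows $i$ of $Y$;
\item[(N2)] the partial differential $\mathrm d_\xi\cF$ is invertible.
\end{itemize}

\begin{lemma}\label{lem:gen}
For almost every $X$, every multiplier at every feasible point with $\rank W=c$ is nondegenerate.
\end{lemma}
\begin{proof}
First fix $L$. There are finitely many patterns, so fix one as well. Eliminating $X$ from the last two blocks of $\cF=0$ gives
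\begin{equation}\label{compat}
Y^\top\Lambda=\Lambda^\top\diag(u)\Lambda+W^\top Z,\qquad W^\top Z=\frac1{2\gamma}\sum_{l\in\cA}\Big(1-\frac\beta{\|Z_l\|}\Big)Z_l^\top Z_l.
\end{equation}
So $Y^\top\Lambda$ is symmetric, and it is positive definite if $u\ge0$ and $\rank W=c$. It therefore suffices to study the set $\mathcal Z$ of zeros $(\xi,X)$ at which $W$ and $\Lambda$ have rank $c$ and $Y^\top\Lambda$ has a positive diagonal. We bound its dimension by choosing the variables in stages.

\emph{Step 1: one cluster.} Let $\xi_j=((y_i,\Lambda_i)_{i\in\cC_j},\mu_j)$, $n_j=|\cC_j|$, and $m_j=n_jc-|\cC_j\setminus\cI|$. The equations $G|_\Sigma=0$ for column $j$ involve only $\xi_j$:
\begin{equation}\label{cluster}
\Lambda_{ij}=\lambda_i:=\mu_jy_i-2\sum_{i'\in\cC_j}L_{ii'}y_{i'},\qquad i\in\cC_j.
\end{equation}
We consider their solutions with $(Y^\top\Lambda)_{jj}=\sum_iy_i\lambda_i>0$. Let $\Lambda_i'\in\R^{c-1}$ be $\Lambda_i$ without its $j$th entry. Then $\Psi_j=\sum_{i\in\cC_j}y_i\Lambda_i'$ is the off-diagonal part of row $j$ of $Y^\top\Lambda$. Call a solution \emph{exceptional} if one of the following holds.
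\begin{itemize}
\item[(E1)] $\Lambda_i'=0$ for some $i\in\cC_j\setminus\cI$.
\item[(E2)] $\cC_j\cap\cI=\emptyset$, there are a unit vector $\mathbf v$ and numbers $t_i\ne0$ with $\Lambda_i'=t_i\mathbf v$ for all $i\in\cC_j$, and $\sum_iy_i^2\lambda_i/t_i=0$.
\end{itemize}
Near a nonexceptional solution, \eqref{cluster} is a regular system and defines a manifold of dimension $m_j$. Indeed, $((y_i),\mu_j)$ contributes $n_j$ free parameters. Each $\Lambda_i'$ is then free if $i\in\cI$, and lies on a sphere of positive radius otherwise.

On this manifold $\Psi_j$ is a submersion. Suppose that a unit vector $\mathbf v$ annihilates the range of $\mathrm d\Psi_j$. Varying one $\Lambda_i'$ at a time shows that $\cC_j\cap\cI=\emptyset$ and $\Lambda_i'=t_i\mathbf v$, where $t_i=\pm\sqrt{\alpha^2-\lambda_i^2}\ne0$. Varying $\mu_j$ then gives $\sum_iy_i^2\lambda_i/t_i=0$. This is (E2), a contradiction.

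We claim that the exceptional solutions have dimension at most $m_j-(c-1)$. Under (E1), the equation $\lambda_i=\pm\alpha$ determines $\mu_j$, and $\Lambda_i'$ loses its $c-2$ parameters, as required.

Under (E2) we have $n_j\ge2$, because $\sum_iy_i\lambda_i>0$. Fix $y$ and the signs $\varepsilon_i$ of the $t_i$. The function
\[
\mu_j\longmapsto\sum_i\varepsilon_iy_i^2\frac{\lambda_i}{\sqrt{\alpha^2-\lambda_i^2}}
\]
continues analytically from the interval where all $|\lambda_i|<\alpha$ to the upper half-plane. Along vertical lines it tends to $\sqrt{-1}\sum_i\varepsilon_iy_i^2$. Its zeros are therefore isolated unless $\sum_i\varepsilon_iy_i^2=0$, and that equation removes one dimension from $y$. In either case $((y_i),\mu_j)$ ranges over a set of dimension at most $n_j-1$. Adding $c-2$ for $\mathbf v$ gives $n_j+c-3\le(n_j-1)(c-1)=m_j-(c-1)$. This proves the claim.

\emph{Step 2: symmetry.} The symmetry of $Y^\top\Lambda$ consists of $\binom c2$ equations, each equating an entry of one $\Psi_j$ with an entry of another. Every entry occurs in exactly one equation. Let $J$ be the set of indices $j$ for which $\xi_j$ is exceptional, and fix these $\xi_j$. By the submersion property, the $\binom c2-\binom{|J|}2$ equations involving an index outside $J$ have independent differentials. So $(\xi_1,\dots,\xi_c)$ ranges over a set of dimension at most
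\begin{equation}\label{dim}
\sum_jm_j-\binom c2-\Big[|J|(c-1)-\binom{|J|}2\Big].
\end{equation}
The bracket is positive if $J\ne\emptyset$.

\emph{Step 3: the other variables.} Next choose $u_i$ for $i\notin\cI$, $\Lambda_i$ for the zero rows of $Y$, and $Z_l$ for $l\notin\cA$. This adds
\[
nc-\sum_jm_j+(d-|\cA|)c
\]
dimensions. It adds at least one fewer if we impose an equality that violates (N1), namely $u_i=0$, $\|Z_l\|=\beta$, or $\Lambda_{ij}=-2(LY)_{ij}$. For the last equality we use $c\ge2$.

Now \eqref{compat} prescribes $W^\top Z$. The map $(Z_l)_{l\in\cA}\mapsto W^\top Z$ is a submersion into the symmetric matrices when $\rank W=c$. To see this, let a symmetric $H$ annihilate the range of its differential. Then each $Z_l$, $l\in\cA$, is a critical point of $z\mapsto(1-\beta/\|z\|)zHz^\top$. The radial derivative gives $(2-\beta/\|Z_l\|)Z_lHZ_l^\top=0$. The full gradient then gives $Z_lH=0$. These rows span $\R^c$, so $H=0$. Thus $(Z_l)_{l\in\cA}$ adds at most $|\cA|c-\binom{c+1}2$ dimensions.

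Finally, $X^\top W$ and $X\Lambda$ are prescribed. This leaves at most $(d-c)(n-c)$ dimensions for $X$. Without the bracket in \eqref{dim}, the total is
\[
nc+dc-c^2+(d-c)(n-c)=dn.
\]
Hence the part of $\mathcal Z$ with $J\ne\emptyset$, or with an equality violating (N1), has dimension less than $dn$. Its projection to the space of data matrices is null.

\emph{Step 4: condition (N2).} Consider a point of $\mathcal Z$ with $J=\emptyset$. A vector in the kernel of the full differential $\mathrm d\cF$ satisfies the linearizations of \eqref{cluster} and \eqref{compat}. The equations imposed at each stage above have independent differentials. So the same count gives $\dim\ker\mathrm d\cF\le dn$, and $\mathrm d\cF$ is onto. These points therefore form a manifold of dimension $dn$. Its projection to $X$ is singular exactly where $\mathrm d_\xi\cF$ is singular. Sard's theorem completes the proof for fixed $L$.

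\emph{Step 5: Gaussian Laplacians.} Fix one of the finitely many graphs, and regard its positive edge weights $s$ as independent variables. The pairs $(X,s)$ for which the conclusion fails form a semi-algebraic set. It is null by Steps 1--4 and Fubini's theorem. So it lies in the zero set of a nonzero polynomial $\sum_{\mathbf m}p_{\mathbf m}(X)s^{\mathbf m}$, where we keep only the terms with $p_{\mathbf m}\ne0$. Substituting the Gaussian weights gives the analytic function
\[
\psi(X)=\sum_{\mathbf m}p_{\mathbf m}(X)e^{-q_{\mathbf m}(X)},\qquad q_{\mathbf m}(X)=\frac1{2\sigma^2}\sum_{\{i,i'\}}m_{ii'}\|\mathbf x_i-\mathbf x_{i'}\|^2.
\]
The forms $q_{\mathbf m}$ are distinct, since their cross terms determine $\mathbf m$. Choose $X_0$ at which their values are distinct and no $p_{\mathbf m}$ vanishes. As $t\to\infty$, the term with the smallest $q_{\mathbf m}(X_0)$ dominates $\psi(tX_0)$. So $\psi\not\equiv0$, and its zero set is null.
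\end{proof}

We let $\mathcal N$ consist of the null set of Lemma~\ref{lem:gen} and the matrices not in general position.

\subsection{Local Structure at a Nondegenerate KKT Point}
Let $T^*$ be a KKT point whose multiplier is unique and nondegenerate. By (N2), the equation $\cF(\xi,X)=(-\mathbf b,0,0)$ has a locally unique smooth solution $\xi[\mathbf b]$ for small $\mathbf b\in\R^\Sigma$. By (N1), the corresponding $T[\mathbf b]$ and $\Lambda[\mathbf b]$ satisfy \eqref{m12}. Define the matrix $R$ by
\begin{equation}\label{R}
y[\mathbf b]=y^*-R\mathbf b+O(\|\mathbf b\|^2).
\end{equation}
Let $P_\Sigma y=(PY)|_\Sigma$, which is a positive definite operator on $\R^\Sigma$. Note that
\[
\mu_j^*=\langle Y^*_{:j},(2LY^*+\Lambda^*)_{:j}\rangle\le4+\alpha\sqrt n<\rho.
\]

\begin{lemma}\label{lem:loc}
In this setting the following hold.
\begin{itemize}
\item[(a)] Let $T^m\to T^*$ be feasible, with $W^m=\cW(X\Lambda^m)$ and $\Lambda^m\in\Omega$. Suppose that $\alpha\|U^m\|_{2,1}-\langle\Lambda^m,U^m\rangle\to0$, and that $G^m+\Delta^m=0$ on $\supp Y^m$ for some $\mu^m$ and some $\Delta^m\to0$. Then $\Lambda^m\to\Lambda^*$. For large $m$, $\supp Y^m=\Sigma$ and the nonzero rows of $W^m$ are those in $\cA$. If also $\alpha\|U^m\|_{2,1}=\langle\Lambda^m,U^m\rangle$, then $T^m=T[\Delta^m|_\Sigma]$ for large $m$.
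\item[(b)] $R$ is symmetric. If $R\succeq0$, then $T^*$ is a strict local minimizer.
\item[(c)] If $R\not\succeq0$, then $RP_\Sigma\mathbf w=-\lambda\mathbf w$ for some $\mathbf w\ne0$ and $\lambda>1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The pairs $(\Lambda^m,\mu^m)$ are bounded, and eventually $\Sigma\subset\supp Y^m$. So their limit points are multipliers at $T^*$, and they converge to $(\Lambda^*,\mu^*)$. If $i$ is a zero row of $Y^*$, then $G^m_{ij}+\Delta^m_{ij}\to G^*_{ij}\ne0$, which forces $Y^m_{ij}=0$. The claim on $W^m$ follows from $\|(X\Lambda^*)_l\|\ne\beta$.

Under the additional hypothesis, eventually $\|\Lambda_i^m\|<\alpha$ and $U_i^m=0$ for $i\in\cI$, while $U_i^m\ne0$ and $\|\Lambda_i^m\|=\alpha$ for $i\notin\cI$. We obtain points $\xi^m\to\xi^*$ of $\mathcal M$, and local uniqueness applies.

(b) The function $\Phi(T[\mathbf b])$ is smooth. Since $(0,2LY+\Lambda)\in\partial\Phi(T[\mathbf b])$ and the columns of $Y$ have unit norm, its differential is $\langle2LY+\Lambda,\mathrm dY\rangle=-\langle\mathbf b,\mathrm dy\rangle$. So $y[\mathbf b]$ is the gradient of $\Phi(T[\mathbf b])+\langle\mathbf b,y[\mathbf b]\rangle$, and $R$ is symmetric.

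Write $s(Y)=\|Y-Y^*\|^2$. Choose $\eta>0$ such that $Y\in\mathbb S$ and $s(Y)\le\eta$ imply $\Sigma\subset\supp Y$. For such $Y$ the KKT conditions give $\langle G^*,Y-Y^*\rangle\ge0$. By convexity,
\begin{equation}\label{lower}
\Phi(T)\ge\Phi(T^*)+\langle G^*+Y^*\diag(\mu^*),Y-Y^*\rangle\ge\Phi(T^*)-\tfrac\rho2s(Y).
\end{equation}
Suppose that feasible points $T^m\ne T^*$ tend to $T^*$ with $\Phi(T^m)\le\Phi(T^*)$. Since $W^*$ is the unique minimizer of $\Phi(\cdot,Y^*)$, we have $t_m:=s(Y^m)>0$. Minimize
\[
\Phi(T)+(s(Y)-t_m)_+^2/t_m
\]
over feasible $T$ with $s(Y)\le\eta$. The minimum is at most $\Phi(T^*)$. It is attained at some $\check T^m$ with $\check Y^m\ne Y^*$; if it equals $\Phi(T^*)$, take $\check T^m=T^m$.

By \eqref{lower}, $s(\check Y^m)=O(t_m)$. So $\check T^m\to T^*$, and the constraint $s\le\eta$ is eventually inactive. The first-order conditions on the support of $\check Y^m$ give all the hypotheses of (a), with
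\[
\Delta^m=\nu_m(\check Y^m-Y^*),\qquad0\le\nu_m=4(s(\check Y^m)-t_m)_+/t_m=O(1).
\]
By \eqref{R}, the nonzero vectors $\mathbf z^m=\check y^m-y^*\to0$ satisfy $(I+\nu_mR)\mathbf z^m=O(\|\mathbf z^m\|^2)$. This is impossible if $R\succeq0$.

(c) The matrix $RP_\Sigma$ is similar to $P_\Sigma^{1/2}RP_\Sigma^{1/2}$. So it has an eigenpair $(-\lambda,\mathbf w)$ with $\lambda>0$. Differentiate along $\mathbf b=tP_\Sigma\mathbf w$ at $t=0$. This gives $\dot y=\lambda\mathbf w$ and
\[
\dot\Lambda=\dot Y\diag(\mu^*)+Y^*\diag(\dot\mu)-2L\dot Y-P_\Sigma\mathbf w\quad\text{on }\Sigma.
\]
Along this curve $(0,\Lambda)$ is a subgradient of the convex function $\alpha\|U\|_{2,1}+h(W)$. Monotonicity gives $\langle\dot\Lambda,\dot Y\rangle\ge0$. Using $\langle Y^*_{:j},\dot Y_{:j}\rangle=0$ and $\mu_j^*<\rho$, we get
\[
0\le\langle\dot\Lambda,\dot Y\rangle<\langle\dot y,P_\Sigma\dot y\rangle-\langle\dot y,P_\Sigma\mathbf w\rangle=(\lambda^2-\lambda)\langle\mathbf w,P_\Sigma\mathbf w\rangle.
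\]
Hence $\lambda>1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Below, $C$ denotes constants independent of $k$. Let $\hat T^k=T(\hat\Lambda^k)$ be the exact solution of the subproblem in Step 1, where $\hat\Lambda^k$ maximizes its dual function. Put $\hat\Delta^k=P(\hat Y^k-Y^k)+r_k\Xi^k$. All points $T(\Lambda)$ with $\Lambda\in\Omega$ are feasible and lie in one bounded set.

\medskip\noindent\textbf{Part I: convergence of the whole sequence.}
Let $s_k=\|\tilde Y^k-Y^k\|$. By \eqref{gap}, $M(\tilde T^k)\le M(T^k)+r_k^3=\Phi(T^k)+r_k^3$. Since $P\succeq11I$ and $r_k\le1$,
\[
\Phi(\tilde T^k)\le\Phi(T^k)+r_k^3+r_ks_k-\tfrac{11}2s_k^2\le\Phi(T^k)+\tfrac32r_k^2-5s_k^2.
\]
Put $E_k=\Phi(T^k)+3r_k^2\ge0$. As $r_{k+1}^2\le r_k^2/4+s_k^2$, we obtain
\begin{equation}\label{descent}
E_{k+1}\le E_k-\tfrac34r_k^2,
\end{equation}
with an additional decrease of $1/(k+1)$ if the trial point is accepted. So $r_k\to0$, and $E_k$ decreases strictly to a limit $\Phi^*$. Put $e_k=E_k-\Phi^*>0$. Since $\Phi(T^{k+1})\le\Phi(\tilde T^k)\le E_k$, we also have $\Phi(\tilde T^k)\to\Phi^*$.

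We have $r_k\le2r_{k+1}$ and $s_k\le\sqrt{2c}\,r_{k+1}$. Thus \eqref{gap} and the definition of $M$ give
\begin{equation}\label{errors}
\|\tilde T^k-\hat T^k\|\le Cr_k^{3/2},\qquad\|\hat\Delta^k\|\le Cr_{k+1},\qquad|\Phi(\tilde T^k)-\Phi(\hat T^k)|\le Cr_{k+1}^2.
\end{equation}
In particular,
\begin{equation}\label{value}
e_{k+1}\le\Phi(\hat T^k)-\Phi^*+Cr_{k+1}^2.
\end{equation}
Fermat's rule gives $(0,-\hat\Delta^k)\in\partial\Phi_{\pi^k}(\hat T^k)$. Apply Lemma~\ref{lem:kl} to the finitely many functions $\Phi_\pi$. By \eqref{errors} and \eqref{value}, there is $\theta\in[\frac12,1)$ such that $e_k^\theta\le Cr_k$ for large $k$. With \eqref{descent} and the concavity of $t^{1-\theta}$, this yields
\[
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge\frac{r_k}C,\qquad\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{e_k^{2\theta-2}}C\longrightarrow\infty.
\]
The first inequality gives $\sum_kr_k<\infty$, and the second gives $ke_k\to0$. Acceptance at iteration $k$ requires $e_k\ge1/(k+1)$, so only finitely many trial points are accepted.

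Hence $T^{k+1}=\tilde T^k$ eventually, and $\{Y^k\}$ has finite length and a limit $Y^*$. Since $\hat W^k$ minimizes $\Phi(\cdot,\hat Y^k)$, both $\hat W^k$ and $W^k$ tend to the minimizer $W^*$ of $\Phi(\cdot,Y^*)$. Thus $T^k\to T^*$ and $\Phi(T^*)=\Phi^*$ for every realization of the draws. Lemma~\ref{lem:rank} gives the last sentence of the theorem.

\medskip\noindent\textbf{Part II: B-stationarity.}
With probability one, for every labeling $\pi$ there are infinitely many $k$ with $\omega^k=\pi$ and $\tau_k\ge1/(4\sqrt n)$. Suppose that this event occurs and that $T^*$ is not B-stationary. Then $\Phi$ decreases at a linear rate along a feasible sequence tending to $T^*$. A subsequence lies in a single closed piece $K_\pi$. So $Y^*\in K_\pi$, and there is $T'$ with $Y'\in K_\pi$ and
\[
\Phi(T')+\tfrac\rho2\|Y'-Y^*\|^2<\Phi^*.
\]
Take a large $k$ as above. If $\|Y_i^k\|>\tau_k$, then $Y^*_{i,\pi^k(i)}>0$, so $\pi^k(i)=\pi(i)$. Therefore $\bar\pi^k=\pi$. Theorem~\ref{thm:inner} gives
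\[
\Phi(\bar T^k)\le M(\bar T^k)\le\Phi(T')+\tfrac\rho2\|Y'-Y^k\|^2+C/\sqrt{k+1}.
\]
Since $\Phi(\tilde T^k)\to\Phi^*$, infinitely many trial points are accepted. This contradicts Part I and proves (i). Lemma~\ref{lem:kkt}(b) gives (ii).

\medskip\noindent\textbf{Part III: identification and linear rate.}
Assume from now on that $X\notin\mathcal N$ and $\rank W^*=c$. By Lemmas~\ref{lem:kkt} and~\ref{lem:gen}, $T^*$ is a KKT point with a unique, nondegenerate multiplier. By \eqref{tilt}, Lemma~\ref{lem:loc}(a) applies to both $\tilde T^k$ and $\hat T^k$. This proves (iii)(b). It also shows that $\hat\Lambda^k\to\Lambda^*$ and that $\hat T^k=T[\hat\Delta^k|_\Sigma]$ for large $k$. By \eqref{errors},
\begin{equation}\label{eb}
\|\hat T^k-T^*\|+\|T^{k+1}-T^*\|\le Cr_{k+1}.
\end{equation}
Both $\hat Y^k$ and $Y^*$ have support $\Sigma$ and unit columns. So convexity and \eqref{tilt} give
\[
\Phi(\hat T^k)-\Phi^*\le\langle2L\hat Y^k+\hat\Lambda^k,\hat Y^k-Y^*\rangle=\tfrac12\sum_j\hat\mu_j^k\|\hat Y^k_{:j}-Y^*_{:j}\|^2-\langle\hat\Delta^k,\hat Y^k-Y^*\rangle\le Cr_{k+1}^2.
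\]
By \eqref{descent} and \eqref{value}, $\frac34r_k^2\le e_k-e_{k+1}\le e_k\le Cr_k^2$. Hence $e_k$ and $r_k$ decay geometrically, and
\begin{equation}\label{tail}
r_l\le Cr_k\qquad(l\ge k).
\end{equation}
Now \eqref{eb} proves (iii)(c).

\medskip\noindent\textbf{Part IV: the number of inner iterations.}
Consider the subproblem of Step 1 for large $k$, and drop the index $k$. For $\Lambda\in\Omega$ put $H=\Lambda-\hat\Lambda$ and $\zeta=(g(\hat\Lambda)-g(\Lambda))^{1/2}$. We have $\ell(\hat T,\Lambda)=g(\hat\Lambda)+\langle H,\hat U\rangle$ and $\langle H_i,\hat U_i\rangle\le-\frac12\hat u_i\|H_i\|^2$. So \eqref{growth} gives
\[
\tfrac\rho4\|Y(\Lambda)-\hat Y\|^2+\gamma\|W(\Lambda)-\hat W\|^2+\tfrac12\sum_i\hat u_i\|H_i\|^2\le\zeta^2.
\]
There is $\zeta_0>0$, independent of $k$, such that for $\zeta\le\zeta_0$ the entries of $Y(\Lambda)$ in $\Sigma$ and the rows of $W(\Lambda)$ in $\cA$ stay away from zero. For such $\Lambda$, uniformly in $k$:
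\begin{itemize}
\item $H_i=O(\zeta)$ for $i\notin\cI$, because $\hat u_i\to u_i^*>0$;
\item $(XH)_l=O(\zeta)$ for $l\in\cA$, because $(X\Lambda)_l=(2\gamma+\beta/\|W(\Lambda)_l\|)W(\Lambda)_l$;
\item $H-\hat Y\diag(\nu)=O(\zeta)$ on $\Sigma$ for $\nu=a(\hat\Lambda)-a(\Lambda)$, by the identity preceding \eqref{tilt}.
\end{itemize}
The left-hand sides define a linear map of $(H,\nu)$. With $Y^*$ in place of $\hat Y$ it is injective by Lemma~\ref{lem:kkt}(a), so it is uniformly injective for large $k$. Thus $\|H\|\le C\zeta$. Since $\Omega$ is bounded, this also holds for $\zeta>\zeta_0$.

By \eqref{pg}, a fixed number of inner iterations therefore halves $g(\hat\Lambda)-g(\Lambda^t)$. By \eqref{gap} and $r_k\ge2^{-k}$, Step 1 takes $O(k)$ inner iterations. Step 2 takes $k+1$. Summing up to $k=O(\log(1/\epsilon))$ proves (iii)(d).

\medskip\noindent\textbf{Part V: local minimality.}
By (N2), there are at most countably many KKT points with $\rank W=c$. Fix one, denoted $T^*$, that is not a strict local minimizer. It suffices to show that $T^k\to T^*$ has probability zero. Take $\mathbf w$ and $\lambda>1$ from Lemma~\ref{lem:loc}(b),(c), and put
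\[
z_k=\langle P_\Sigma\mathbf w,(Y^k-Y^*)|_\Sigma\rangle,\qquad\eta_k=-\langle\mathbf w,\Xi^k|_\Sigma\rangle,\qquad\chi=\frac\lambda{\lambda-1}>1.
\]
The $\eta_k$ are independent, identically distributed and symmetric. Choose $\bar\eta>0$ with $p=\Pr(\eta_k\ge\bar\eta)>0$. Let $\varepsilon_k=1$ if $z_k\ge0$, and $\varepsilon_k=-1$ otherwise. Given the history before iteration $k$, the event
\begin{equation}\label{run}
\varepsilon_k\eta_l\ge\bar\eta\quad\text{for }k\le l<k+m
\end{equation}
has probability $p^m$. These events are independent when $k$ runs over the multiples of $m$. So, with probability one, \eqref{run} occurs infinitely often for every $m$.

Suppose in addition that $T^k\to T^*$. By \eqref{R}, \eqref{errors} and Part III,
\[
y^{k+1}-y^*=-R\big(P_\Sigma(y^{k+1}-y^k)+r_k\Xi^k|_\Sigma\big)+o(r_k).
\]
Pairing with $P_\Sigma\mathbf w$ gives $z_{k+1}=\lambda(z_{k+1}-z_k)-\lambda r_k\eta_k+o(r_k)$, that is,
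\[
z_{k+1}=\chi(z_k+r_k\eta_k)+o(r_k).
\]
If $k$ is large and \eqref{run} holds, then $\varepsilon_kz_{l+1}\ge\chi\varepsilon_kz_l+\bar\eta r_l$ for $k\le l<k+m$. Hence $|z_{k+m}|\ge\chi^{m-1}\bar\eta r_k$. But \eqref{eb} and \eqref{tail} give $|z_{k+m}|\le Cr_k$, with $C$ independent of $k$ and $m$. This is a contradiction for large $m$, and (iii)(a) follows. \qed

\section{Example Study}\label{sec:ex}
Two examples show that neither hypothesis of Lemma~\ref{lem:kkt}(b), general position or the bound on zero columns, can be dropped. Both have $n=3$ and $c=2$. Both use the Gaussian Laplacian of the complete graph, which is the $2$-nearest-neighbor graph.

\begin{proposition}
Let $\mathbf x_1=(1,0,0,0,0)^\top$, $\mathbf x_2=\frac12(0,1,1,1,1)^\top$ and $\mathbf x_3=0$. Let $e^{-1/(2\sigma^2)}=\frac18$, $\alpha=\frac53$ and $\beta=\gamma=\frac16$. Then \eqref{model} has no KKT point.
\end{proposition}
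\begin{proof}
We have $L_{ii}=1$, $L_{12}=-\frac19$ and $L_{13}=L_{23}=-\frac23$. Suppose that $T$ is a KKT point. Put $b_1=\frac16$ and $b_2=\frac13$. For $i=1,2$, equation \eqref{m12} gives
\[
Y_i=3(1-b_i/\|\Lambda_i\|)_+\Lambda_i+u_i\Lambda_i.
\]
If $u_i>0$, then $\|\Lambda_i\|=\frac53$ and $\|Y_i\|\ge4$, which is impossible. So $\|\Lambda_i\|\le b_i$ if $Y_i=0$, and $\Lambda_{ij}=b_i+Y_{ij}/3$ if $Y_{ij}>0$. Also $\Lambda_{3j}=\frac53$ if $Y_{3j}>0$.

If $Y_3=0$, then $G_3\ge0$ requires $\Lambda_3\ge(\frac43,\frac43)$, contradicting $\|\Lambda_3\|\le\frac53$. If $Y_i=0$ for some $i\in\{1,2\}$, then $Y_{3j}=1$ for some $j$. Now $G_{ij}\ge0$ requires $\Lambda_{ij}\ge\frac43>b_i$, again a contradiction.

Otherwise some column $j$ has exactly two positive entries $a=Y_{ij}$ and $b=Y_{i'j}$, with $i<i'$ and $a^2+b^2=1$. Eliminating $\mu_j$ from \eqref{m3} gives
\[
Q:=a\Lambda_{i'j}-b\Lambda_{ij}+2L_{ii'}(a^2-b^2)=0.
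\]
We use $a\ge a^2$. If $i'=2$, then
\[
Q=\tfrac a3-\tfrac b6-\tfrac29(a^2-b^2)\ge\tfrac19\big(1-\tfrac32b+b^2\big)>0.
\]
If $i'=3$, then
\[
Q\ge\tfrac53a-\tfrac23b-\tfrac43(a^2-b^2)\ge\tfrac13-\tfrac23b+b^2>0.
\]
Both cases are impossible.
\end{proof}

Thus \cite[Theorem 7]{lsz} fails on this instance for every initialization. The next example is stable under perturbation of the data.

\begin{proposition}
Let the columns of $X^0$ be the vertices of an equilateral triangle. Let $\alpha=1.3$ and $\beta>\alpha\max_l\sum_i|X^0_{li}|$. For all $X$ near $X^0$, no global minimizer of \eqref{model} is a KKT point.
\end{proposition}
\begin{proof}
We have $\cW(X\Lambda)=0$ on $\Omega$, so $W=0$ is optimal for every $Y$. The off-diagonal entries of $L$ are close to $-\frac12$. If $Y$ has a zero row, then $\Phi(0,Y)=2+2\alpha$. Otherwise two positive entries share a column, say in rows $i$ and $i'$, and have sum $s\in(1,\sqrt2]$. Then
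\[
\Phi(0,Y)=2+2\alpha+(s-1)\big(\alpha+L_{ii'}(s+1)\big)>2+2\alpha.
\]
So every global minimizer has a zero row $i$. The condition $G_i\ge0$ bounds both entries of $\Lambda_i$ from below by numbers close to $1$. This contradicts $\|\Lambda_i\|\le1.3$.
\end{proof}

\section{Conclusion}
KKT points of the nonnegative orthogonal feature selection model need not exist, but a feasible closed-form method converges to a B-stationary point for all data. For almost every data matrix, a limit whose regression matrix has full column rank is a strict local minimizer, and it is reached at a linear rate with finite support identification.

These results concern the method of Section 4, not the augmented Lagrangian method of \cite{lsz}. The rates are asymptotic: we do not bound the time before the linear phase begins, and Step 2 may have to wait for one of exponentially many labelings. For rank-deficient limits, and for structured data that may lie in $\mathcal N$, only parts (i) and (ii) of Theorem~\ref{main} apply.

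\end{document}
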